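# On Partitioning a Random Network into Strong Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis (SLTH) states that a random neural network contains a subnetwork approximating a given target. Its sparse version rests on the Random Fixed-Size Subset Sum Problem, in which $k$ out of $n$ random numbers must approximate one target weight. The other $n-k$ numbers are thrown away.

We ask that all of them be used. For every fixed $k\ge3$, we prove that $n$ uniform random numbers can be *partitioned* into sets of size $k$ whose sums match any prescribed small targets with error $O(\log n/n^{k-1})$, up to the common offset forced by their total. This order is optimal, including the logarithm. For equal targets, it determines the optimum of random 3-Partition, and of its analogue for every fixed group size, up to a constant factor. As an application, we cut the random weights of one network into disjoint sparse tickets for many different targets.

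## 1 Introduction

The Lottery Ticket Hypothesis [2] proposes that large random networks contain sparse subnetworks that can be trained successfully. Experiments [3] suggested that some subnetworks need no training at all. This stronger statement, the SLTH, was proved in [4] and sharpened in [5] through the Random Subset Sum Problem [6]. Natale, Ferré, Giambartolomei, Giroire and Mallmann-Trenn [1] then obtained control of the size of the ticket.

**Theorem 1 (Informal statement of the sparse SLTH [1]).** *If a random network is larger than a target by a factor $1/H_2(\gamma)$, up to logarithmic terms, then it is likely to contain a subnetwork of density $\gamma$ approximating the target. Here $H_2$ is the binary entropy.*

The proof assigns $n$ random weights to each target weight and keeps exactly $k=\gamma n$ of them. The sparser the ticket, the larger the part of the network that serves no purpose. Yet there is room in that network for $1/\gamma$ tickets of the same shape. This leads to our question:

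> Can a random network be cut into $1/\gamma$ disjoint tickets of density $\gamma$, each approximating its own target? How accurate can they all be at once?

Applying the fixed-size subset sum theorem repeatedly does not answer it. That theorem draws its power from the number of available subsets, and the last ticket has only one. The subsets must be chosen together. For equal targets and $k=3$, this is the random version of 3-Partition, one of the basic strongly NP-hard problems [9].

### 1.1 Our Contribution

We solve this *Random Fixed-Size Partition Problem* up to a constant factor for every fixed $k\ge3$. The attainable error is

$$\Theta\!\left(\frac{\log n}{n^{k-1}}\right).$$

The upper bound holds for arbitrary targets in a fixed interval (Theorem 2), and the lower bound holds for equal targets (Theorem 4). We know of no earlier publication that determines even the exponent.

By a union bound, a single $k$-subset typically cannot approximate a target better than order $n^{-k}$. So, up to a logarithm, using *every* sample costs just one more sample per subset.

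Theorem 3 transfers the result to networks. With $k=3$ and sufficiently many targets whose weights average to nearly zero, it spends $6+o(1)$ random weights per target weight, and almost every random weight belongs to a ticket.

**Organization of the paper.** Section 2 discusses earlier work. Section 3 states the partition theorem and derives it from four lemmas, which are proved in the appendices. Section 4 contains the application and the lower bound. Sections 5 and 6 discuss open problems and limitations.

## 2 Related Work

Proofs of the SLTH, including the sparse [1] and quantized [7] versions, choose one mask at a time. Many masks over one random network have been used experimentally for different tasks [8], but those masks may overlap.

Random number partitioning is well understood for two parts [10, 11], and has also been studied under cardinality constraints [12]. Bovier and Kurkova [13] treat a fixed number of equally large parts, and Pittel [14] studies perfect partitions of integers into a fixed number of parts. In these works the parts are large, and local limit theorems and moment computations apply. Our parts have bounded size.

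Our problem asks for a perfect matching in the hypergraph of $k$-sets with a suitable sum. For *independent* edges, Johansson, Kahn and Vu [15] proved that logarithmic degree suffices. We reach the same degree, although all our edges are determined by $n$ numbers and adding samples can destroy a solution. The closest arithmetic result is the random Hall–Paige theorem of Müyesser and Pokrovskiy [16]. It matches into triples random subsets of density at least $M^{-1/10^{100}}$ in any group of order $M$. The degrees there are polynomial, and partial sums cannot leave the group. Here the degrees are logarithmic, and partial sums must be kept in an interval.

We borrow several ideas:

- absorption [22];
- the spread method [17, 18, 19, 20];
- conditioning on a maximal overrepresented set [17, 21];
- the upper-tail arguments of [23, 24];
- the classical greedy proof of the one-dimensional Steinitz lemma, of which Lemma 5 is a randomized form.

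## 3 Fixed-Size Random Partition

Let $n=kq$, let $X_1,\dots,X_n$ be independent Uniform$[-1,1]$ variables, and write $\Sigma_S=\sum_{j\in S}X_j$. Given targets $z_1,\dots,z_q$, every partition $S_1,\dots,S_q$ has the same average signed error

$$\theta=\frac1q\Big(\sum_{j\le n}X_j-\sum_{i\le q}z_i\Big).$$

**Theorem 2.** *For all $k\ge3$ and $A\ge1$ there are $c_*,C_*>0$ such that the following holds for large $q$. For any fixed $z_1,\dots,z_q\in[-c_*,c_*]$, with probability at least $1-q^{-A}$ there is a partition of $[n]$ into $k$-sets $S_1,\dots,S_q$ with*

$$|\Sigma_{S_i}-z_i-\theta|\le C_*\frac{\log n}{n^{k-1}}\qquad\text{for every }i.$$

From now on, *with high probability* (w.h.p.) means with failure probability at most $q^{-A}$, for any constant $A$ chosen in advance. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $k$, $A$ and the constants in the hypotheses.

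We work with integers at a scale $N$ satisfying

$$\log q\le q^{k-1}/N\le\log^2q .$$

An *entry* is an integer placed in one of $k$ columns. Different entries may have equal values. We use the following terms.

- A *table* of height $y$ has $y$ entries in each column. It is *balanced* if its total is zero.
- A *transversal* has one entry in each column. It is a *block* if its sum is zero.
- The *deficiency* of a table is its height minus the largest number of disjoint blocks in it. The table is *solvable* if its deficiency is zero.
- A set of entries is *$B$-tame* if its values lie in $[-1.1N,1.1N]$ and none occurs more than $B$ times.

The *core* $\mathcal C$ is the set of zero-sum integer vectors in $[-0.6N,0.6N]^k$. It has $\Theta(N^{k-1})$ elements. A *fresh block* is a uniform element of $\mathcal C$.

The first two lemmas are proved in Appendix A.

**Lemma 1.** *There is a distribution $\pi$ on the zero-sum vectors in $\{-N,\dots,N-1\}^k$ with $\pi\le CN^{1-k}$ everywhere and $\pi\ge cN^{1-k}$ on $\mathcal C$. All its marginals equal one distribution $\nu$, and $|2N\nu(v)-1|\le1/N$ for $-N\le v<N$.*

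**Lemma 2.** *Consider $m\le q\log q$ independent rows with entries of size $O(N)$. Suppose that each signed sum of between $1$ and $k-1$ entries of a row takes any given value with probability $O(1/N)$. Then w.h.p. every integer has at most $C$ representations as a signed sum of at most $k-2$ distinct entries, and at most $C(m^{k-1}/N+\log q)$ as a signed sum of $k-1$ distinct entries.*

The next lemma finds independent blocks inside an ordinary random table. This restores monotonicity, because adding a block to a solvable table keeps it solvable.

**Lemma 3 (Planting).** *For every $\alpha>0$ there are $\beta,C_0>0$ such that the following holds if $q^{k-1}/N\ge C_0\log q$. A table $X$ of height $q$ with i.i.d. entries of law $\nu$ can be coupled with a table $Y$ and a sequence $W$ of $\lfloor\beta q\rfloor$ independent fresh blocks, with $W$ independent of $Y$. W.h.p., $Y$ has height at most $\alpha\beta q$, and $X$ is the disjoint union of $Y$, $W$ and further blocks.*

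*Proof Idea.* We choose a random partial matching and resample its blocks by Metropolis steps that preserve the law of the table. See Appendix B.

**Lemma 4 (Absorption).** *For every $B$ there is an integer $C_1$ such that the following holds. Let $p\le q$ satisfy $p^{k-1}\ge N\log q$, and let $Y$ be a fixed balanced $B$-tame table of height at most $p/C_1$. If $W$ consists of $C_1p$ independent fresh blocks, then w.h.p. $Y\cup W$ is solvable.*

*Proof Idea.* A balanced table becomes solvable when we add a cycle of blocks carrying its partial sums. If the cycle is random enough, the spread method finds one among the fresh blocks. That method loses a factor $\log q$, so the cycle must be short, and a short cycle has too little randomness of its own. We obtain more by also choosing at random *which* entries are left unmatched. An induction makes this possible for shorter and shorter cycles. See Appendices C–E.

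### 3.1 Proof of Theorem 2

Use the lemmas with failure exponent $A+k+2$, and choose constants in the following order.

1. Let $B$ be the multiplicity bound that Lemma 2 gives for independent entries with point masses at most $1/N$.
2. Take $C_1$ from Lemma 4.
3. Take $\beta,C_0$ from Lemma 3 with $\alpha=1/(4C_1^2)$, and enlarge $C_0$ so that $C_0(\beta/2C_1)^{k-1}\ge1$.
4. Let $\eta>0$ be sufficiently small, and put $c_*=\eta/10$.

Set $N=\lfloor q^{k-1}/(2^kC_0\log q)\rfloor$ and $N'=\lceil(1+\eta)N\rceil$. Arrange the integers $\lfloor N'X_j\rfloor$ in a table of height $q$. For an integer $s$ with $|s|\le3c_*N'q$, obtain $T(s)$ by subtracting

$$\zeta_i(s)=\lfloor N'z_i\rfloor+\lfloor(s+i-1)/q\rfloor$$

from the $i$th entry of the first column. Note that $|\zeta_i(s)|\le\eta N$ and $\sum_i\lfloor(s+i-1)/q\rfloor=s$.

Fix $s$. The law of each row of $T(s)$ is pointwise at least $(1-2k\eta)\nu^{\otimes k}$. We may therefore draw each row from $\nu^{\otimes k}$ with probability $1-2k\eta$, and call it exceptional otherwise. W.h.p., $T(s)$ is $B$-tame and the exceptional rows form a table $Y_0$ of height at most $3k\eta q$.

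Condition on $Y_0$ and apply Lemma 3 to the other $q'\ge q/2$ rows. Put $p=\lfloor\beta q'/C_1\rfloor$, so that $p^{k-1}\ge N\log q$. For small $\eta$, w.h.p. $Y\cup Y_0$ is $B$-tame and has height at most $p/C_1$. It is independent of $W$, and it is balanced whenever $T(s)$ is. Lemma 4 gives

$$\Pr\big(T(s)\text{ is balanced but not solvable}\big)=O(q^{-A-k-2}).$$

Take a union bound over the $O(q^k)$ values of $s$. The table $T(s)$ is balanced for

$$s^*=\sum_j\lfloor N'X_j\rfloor-\sum_i\lfloor N'z_i\rfloor .$$

We have $|s^*/q-N'\theta|\le k$, and $|\theta|\le2c_*$ w.h.p. Thus $s^*$ lies in the permitted range and $T(s^*)$ is solvable. Let $S_i$ index the block containing the $i$th entry of the first column. Undoing the rounding gives $|\Sigma_{S_i}-z_i-\theta|\le(2k+2)/N'$. ∎

## 4 Disjoint Sparse Strong Lottery Tickets

Let $\sigma$ be the ReLU function. Let $\mathcal F$ consist of the networks $f(x)=W_\ell\,\sigma(\cdots\sigma(W_1x))$ with $W_i\in\mathbb R^{d\times d}$ and $\|W_i\|\le1$.

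Let $\Phi(x)\in\mathbb R^{2nd}$ list $n=kq$ copies of each of $\sigma(x_j)$ and $\sigma(-x_j)$. Consider the $2\ell$-layer network

$$g(x)=M_\ell\,\Phi\big(\sigma(\cdots\sigma(M_1\Phi(x)))\big),$$

where the $M_i$ have independent Uniform$[-a,a]$ entries. The copying layers $\Phi$ are fixed and shared by all tickets. Each row of $M_i$ consists of $2d$ *bundles* of $n$ weights that read the same value.

**Theorem 3.** *For each $k\ge3$ there are constants $a,C$ with the following property. Fix $\varepsilon\in(0,1)$ and $f_1,\dots,f_T\in\mathcal F$, with weights $W_i^{(1)},\dots,W_i^{(T)}$. Let $b$ be the largest absolute entry of the matrices $\sum_tW_i^{(t)}$. Suppose that $q\ge C$,*

$$\frac{q^{k-1}}{\log q}\ge\frac{C\ell d}{\varepsilon}\qquad\text{and}\qquad q-T\ge C\big(b+\sqrt{q\log q}\big).$$

*Then, with probability at least $1-1/q$, there are $T$ pairwise disjoint masks on the matrices $M_i$, each keeping exactly $k$ weights of every bundle, whose subnetworks $g_t$ satisfy $\sup_{\|x\|\le1}\|g_t(x)-f_t(x)\|\le\varepsilon$.*

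*Proof.* Use Theorem 2 with $A=3k+1$, and put $a=1/c_*$. Divide a bundle by $a$. Its first $T$ targets are the corresponding entries of $\pm W_i^{(t)}/a$, with the sign of the bundle. Give the other $q-T$ targets a common value $z'\in q^{-k}\mathbb Z\cap[-c_*,c_*]$.

There are $O(q^k)$ choices of $z'$ and at most $2q^{2k-2}$ bundles, so Theorem 2 applies to all of them simultaneously. By Hoeffding's inequality, every bundle has total $O(\sqrt{q\log q})$. Hence, for each bundle, some $z'$ gives $|\theta|\le q^{-k}$. Every target weight is then matched within $\rho=O(\log q/q^{k-1})$.

A pruned layer maps $x$ to $W_i^{(t)}x+E\cdot(\sigma(x),\sigma(-x))$ for a matrix $E$ with $\|E\|\le2d\rho$. The final error is therefore at most $(1+2d\rho)^\ell-1\le\varepsilon$. ∎

Each ticket has density $\gamma=1/q$ among the random weights. If the targets are drawn independently with mean-zero weights, then typically $b=O(\sqrt{q\log q})$, and the unused fraction can be $O(\sqrt{\log q/q})$. If $T=q$, $b=0$, and each bundle is centered by subtracting its mean, the centering cancels $\theta$ exactly. The same proof then uses *every* random weight.

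### 4.1 Lower bound on the attainable error

**Theorem 4.** *Let $k\ge3$, let all targets be zero, and put $\varepsilon=\log n/(40n^{k-1})$. With probability tending to one, some sample belongs to no $k$-set $S$ with $|\Sigma_S-\theta|\le\varepsilon$.*

*Proof.* Set aside $r=\lceil n^{0.3}\rceil$ samples. Let $U$ consist of the points of $[-\frac12,\frac12]$ at distance more than $2\varepsilon$ from every sum of $k-1$ other samples. Revealing these samples one at a time gives

$$\Pr(u\in U)\ge(1-2\varepsilon n^{k-2})^n\ge n^{-0.1}.$$

Changing one sample changes the measure $|U|$ by $O(\log n/n)$. By McDiarmid's inequality, $|U|\ge n^{-0.1}/2$ with probability $1-o(1)$.

Given this, fix $\theta'\in\varepsilon\mathbb Z\cap[-\frac12,\frac12]$. Some set-aside sample has $\theta'-X_j\in U$, except with probability $\exp(-n^{0.2}/4)$. Take a union bound over $\theta'$, and then choose $\theta'$ within $\varepsilon$ of $\theta$. Any set $S\ni j$ with $|\Sigma_S-\theta|\le\varepsilon$ must contain a second set-aside sample. The expected number of such sets with two set-aside samples is $O(r^2n^{k-2}\varepsilon)=o(1)$. ∎

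**Corollary 1.** *For fixed $k\ge3$, minimize the difference between the largest and smallest sum over all partitions of the samples into $k$-sets. With probability tending to one, the optimum is $\Theta(\log n/n^{k-1})$.*

## 5 Conclusions

Up to a constant factor, a random sample can be partitioned into $k$-sets of equal sum as soon as each of its elements belongs to one suitable set. At the same accuracy, the sets can serve different targets.

It is natural to conjecture that the last isolated sample also determines the sharp constant. Other open problems are to let $k$ grow, to cover the full range of feasible targets, and to find the partition efficiently.

## 6 Limitations and Impact

**Limitations.** The results concern existence, fixed $k$ and uniform samples. The constants are large. The targets are fixed before the sample is drawn, and the tickets of Theorem 3 share their copying layers.

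**Impact.** The work is theoretical. It shows that the overparameterization needed for a sparse ticket can be shared among tasks without any two of them using the same random weight.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Choose $u\in\{0,\dots,N-1\}^k$ uniformly subject to $\sum_iu_i$ being a multiple $rN$ of $N$. The numbers

$$\rho_i=\frac1{(k-1)N}\sum_{j\ne i}u_j$$

lie in $[0,1]$ and sum to the integer $r$. They are therefore the inclusion probabilities of a random $r$-set $J\subseteq[k]$. Output $x=u-N\mathbf 1_J$.

This vector has sum zero and point masses at most $N^{1-k}$. The $u_i$ are uniform and pairwise independent, so $\Pr(i\in J\mid u_i)=(N-1)/(2N)$. This gives the marginals.

Put $\lambda=0.1/k^2$. Whenever $\rho\in[\lambda,1-\lambda]^k$, we can realize $J$ by choosing a uniform $r$-set with probability $\lambda$, and a suitable other random $r$-set otherwise. A zero-sum $x$ with $0.1N\le\|x\|_\infty\le0.6N$ has two coordinates of absolute value at least $0.1N/k$. Its residues thus give $\rho\in[\lambda,1-\lambda]^k$, and $x$ has mass at least $cN^{1-k}$.

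It remains to cover the center. Let $v=\lceil0.2N\rceil(1,0,-1,0,\dots,0)$. For every zero-sum $x$ with $\|x\|_\infty<0.1N$ and every permutation $\phi$ of the first three coordinates, add $\operatorname{sgn}(\phi)c'N^{1-k}$ to the mass of $x+\phi v-v$. The changes cancel in every marginal. For $\phi\ne\mathrm{id}$, the affected point has norm in $[0.1N,0.6N]$, and each point is affected at most six times. A small $c'$ completes the proof. ∎

*Proof of Lemma 2.* Let $r_j$ be the largest number of representations of one integer by at most $k-1$ signed entries that meet exactly $j$ rows. Then $r_0=1$.

For a given integer, the expected number of such representations is $\mu_j\le Cm^j/N$. The probability that $l$ of them are pairwise row-disjoint is at most $\mu_j^l/l!$. For $j\le k-2$ we have $\mu_j\le q^{-1/2}$. Thus, w.h.p., every row-disjoint family has size at most $l_j$, where $l_j=C$ for $j\le k-2$ and $l_{k-1}=C(m^{k-1}/N+\log q)$.

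Every representation shares a row with a maximal such family. Hence $r_j\le Cl_jr_{j-1}$. ∎

## B Proof of Lemma 3

Give a vector $e$ the weight $w(e)=\pi(e)/\prod_i\nu(e_i)$. It vanishes outside blocks and is at most $CN$. Under $\nu^{\otimes k}$, its conditional expectation is $1$ given one coordinate, and at most $C$ given any $k-1$ or fewer coordinates.

**Step 1: The expected deficiency is $o(q)$.** Let $d_j$ be the deficiency of an i.i.d. table of height $j$, and let $L_j$ be the average weight of its transversals. Then $\mathbb EL_j=1$. Adding a block cannot increase deficiency, so $\mathbb E[L_jd_j]\le\mathbb Ed_{j-1}$.

Transversals sharing at most one entry have uncorrelated weights. Therefore $\operatorname{Var}L_j\le C(j^{-2}+Nj^{-k})$. One entry changes $d_j$ by at most one, so $\operatorname{Var}d_j\le kj$. By Cauchy–Schwarz,

$$\mathbb Ed_j-\mathbb Ed_{j-1}\le-\operatorname{Cov}(L_j,d_j)\le C\sqrt{1/j+N/j^{k-1}}.$$

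The right side is $o(1)$ when $j$ is at least any fixed fraction of $q$. Thus $\max_{j\le q}\mathbb Ed_j=o(q)$.

**Step 2: Regularity.** Fix a small constant $\lambda>0$. Call a table *regular* if it satisfies the first bound of Lemma 2 and the following condition. For each column and each value $v$ in the support of $\nu$, the completions of $v$ by entries of the other columns have total weight $(1\pm\lambda^2/2)q^{k-1}$.

The table $X$ is regular w.h.p. To see this, divide the total weight by $q^{k-1}$ and reveal the other columns one at a time. Each new conditional expectation is an average of $q$ independent nonnegative terms whose mean is the preceding one. The terms are at most $C$ before the last column. For the last column, Lemma 2 bounds them by $CN/q^{k-2}\le Cq/(C_0\log q)$. Chernoff's inequality and a union bound apply when $C_0$ is large in terms of $\lambda$.

**Step 3: Weighted matchings.** Put $m=\lfloor\lambda q\rfloor$. Let $Z_j(x)$ be the sum of $\prod_aw(x_{\tau_a})$ over ordered $j$-tuples of disjoint transversals of a table $x$, and write $Z=Z_m$. Then $\mathbb EZ(X)=\prod_{j<m}(q-j)^k$.

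In a regular table, the transversals avoiding $j\le m$ given ones have total weight at least

$$q^k(1-kj/q-\lambda^2)\ge e^{-k^2\lambda^2}(q-j)^k.$$

Consequently,

$$Z(x)\ge e^{-k^2\lambda^3q}\,\mathbb EZ(X),\qquad Z_{m-i}(x)\le(2/q^k)^iZ(x).\tag{1}$$

Suppose $x'$ differs from a regular $x$ on one transversal $\tau$. The transversals of $x'$ meeting $\tau$ have total weight at most $2kq^{k-1}$. Indeed, regularity covers those meeting it once, and the others contribute $O(N)$. Hence

$$Z(x')\le Z(x)\sum_i\binom mi(4k/q)^i\le2Z(x).\tag{2}$$

Given $X$, choose $\tau_1,\dots,\tau_m$ with probability $\prod_aw(X_{\tau_a})/Z(X)$. If $Z(X)=0$, declare failure and leave $X$ unchanged. Let $X^-$ be the table of the remaining entries. By (1), its law restricted to regular $X$ has density at most $e^{k^2\lambda^3q}$ with respect to the i.i.d. law.

By Step 1 and McDiarmid's inequality, an i.i.d. table has deficiency above $2(k\lambda)^{3/2}q$ with probability at most $e^{-2k^2\lambda^3q}$. Let $Y$ be what a maximum matching of $X^-$, chosen by a fixed rule, leaves uncovered. Then w.h.p. $Y$ has height at most $2(k\lambda)^{3/2}q$.

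**Step 4: Resampling.** Draw $e_1,\dots,e_m\sim\pi$ and uniform $U_1,\dots,U_m\in[0,1]$, independently of each other and of everything above. For $a=1,\dots,m$, let $x'$ be the current table $x$ with $e_a$ written on $\tau_a$. Accept $x'$ if $U_a\le Z(x)/Z(x')$.

Given the chosen transversals and all other entries, the values on $\tau_a$ have law proportional to $\pi/Z$. Each update is therefore a Metropolis step, and every intermediate table has the original i.i.d. law. W.h.p. all of them are regular. By (2), every proposal with $U_a\le1/2$ is then accepted.

By Lemma 1, each $e_a$ can be drawn as a fresh block with a probability $c>0$ depending only on $k$. W.h.p. at least $cm/4$ proposals are fresh and have $U_a\le1/2$. They are independent of $X^-$, which was never changed.

Take $X$ to be the final table, $\beta=c\lambda/5$, and $W$ the first $\lfloor\beta q\rfloor$ of these proposals, completed independently if there are too few. For small $\lambda$ we have $2(k\lambda)^{3/2}\le\alpha\beta$. ∎

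## C A Random Ordering with Bounded Partial Sums

Let $q/\log^4q\le t\le Cq$, and put $k'=k+1$ and $m_0=\lceil t/\log^2q\rceil$. A family of $m$ integers is *$K$-flat* if every integer is the sum of at most $Km^{k'}/N$ ordered $k'$-tuples of distinct members.

Suppose a $K$-flat family of $m\ge m_0$ integers in $[-N,N]$ has total in $[-2N,2N]$. By pigeonhole, at least half its members have absolute value at least $cN$. Therefore

$$\text{its positive and negative parts each have absolute total at least }cmN.\tag{3}$$

In particular, each sign occurs at least $cm$ times.

Fix a $K$-flat family of $t$ *steps* in $[-0.56N,0.56N]$ with total zero. A *tour* is an ordering $\xi_1,\dots,\xi_t$ of the steps together with integer states $s_{a+1}=s_a+\xi_a$, such that

$$\xi_a>0\iff s_a\le0 .$$

Since $s_{t+1}=s_1$, a cyclic rotation of a tour is a tour. The states change sign and move toward zero between sign changes, so they lie in $[-0.56N,0.56N]$.

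Put the positive steps in one pile and the others in a second pile. A tour is determined by $s_1$ and the orders of the piles. For any two orders, every $s_1$ between $1$ and the last positive step gives a tour. Indeed, if only nonpositive steps remain, the state is at least $s_1>0$. If only positive steps remain, it is at most zero.

By (3), there are thus at least $cN$ tours per pair of orders, on average. Let $\Pr_s$ refer to uniformly shuffled piles and initial state $s$. For a uniform tour and every event $\mathcal E$,

$$\Pr(\mathcal E)\le C\max_s\Pr\nolimits_s(\text{the result is a tour in }\mathcal E).\tag{4}$$

Call a tour *$K'$-flat* if each cyclic interval of at least $m_0$ steps is $K'$-flat.

**Lemma 5.** *Prescribe $j$ disjoint nonempty sequences of steps, called runs, with $w$ steps in total, and an initial state for each. Let $\mathcal E$ be the event that a uniform tour is $K'$-flat, each run occurs in cyclically consecutive positions starting from its prescribed state, and different runs are separated by at least $k'$ other steps. Then*

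$$\Pr(\mathcal E)\le C^w\,t^{j-w}N^{-j}.$$

*Proof.* Call a run *lost* if it meets the first $k'$ or the last $m_0$ positions. Averaged over rotations, at most $3wm_0/t$ runs are lost. Both $\mathcal E$ and the uniform law are invariant under rotation. At the cost of a factor two, we may therefore assume that at most $w/\log_2N$ runs are lost.

Apply (4), and fix the starting positions of the runs in one of at most $t^j$ ways. Remove the $w$ prescribed steps from the piles. The orders of the reduced piles now determine the only possible tour: use the prescribed steps at their positions, and follow the sign rule elsewhere. Given the reduced orders, the removed steps have the required places in the full piles with probability at most $(C/t)^w$, by (3).

It remains to bound the probability that this simulation reaches the prescribed states. Consider a run that is not lost, and condition on the history until $k'$ positions before it. The next $k'$ draws must have a specified sum. On $\mathcal E$, the $m\ge m_0$ unused steps are $K'$-flat and satisfy (3). These two properties are determined by the history, and we stop the simulation if they fail.

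Let $n_1,\dots,n_{k'}$ be the sizes of the reduced piles from which these draws are made, and put

$$F=\prod_{l\le k'}\frac{n_l}{n_l+w+k'}.$$

By (3), $n_l+w+k'\ge cm$. A given tuple is drawn with probability at most $\prod_l1/n_l$. Hence

$$\mathbb E\big[F\,\mathbf 1_{\text{correct sum}}\mid\text{history}\big]\le\frac{K'm^{k'}}N(cm)^{-k'}\le\frac CN .$$

Over all runs there are at most $k'w$ such draws, and the sizes $n_l$ belonging to one pile are distinct positive integers. The product of all the factors $1/F$ is therefore at most $\binom{w+k'+k'w}{k'w}^2\le C^w$.

Multiplying the conditional bounds gives probability at most $C^wN^{-j+\#\text{lost}}\le(2C)^wN^{-j}$. ∎

## D Spread Cycles of Blocks

A random set $S$ is *$\kappa$-spread* if $\Pr(I\subseteq S)\le\kappa^{|I|}$ for every set $I$. Take $p$ as in Lemma 4, and put $D=p^{k-1}/N\in[\log q,\log^2q]$.

Let $v=\lfloor0.55N\rfloor(1,-1,0,\dots,0)$. The *pool* consists of independent blocks: $20kp$ centered at $0$, and $p$ centered at each of $v$ and $-v$. Each is uniform among the blocks within sup-distance $N/(100k^2)$ of its center.

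Entries near $\pm0.55N$ are *large*, and the others are *small*. In each column, the small, positive large and negative large entries form separate *bins*, and we ignore empty bins. By Lemma 2, the following holds w.h.p.

**(P1)** Every integer has at most $C$ signed representations by at most $k-2$ distinct pool entries, and at most $CD$ by $k-1$ of them.

This implies a second property.

**(P2)** Every nonzero integer is the difference of the sums of at most $CDp^{k-3}$ pairs of $(k-2)$-sets of pool entries.

Indeed, if each set has $l$ entries outside the other, where $1\le l\le k-2$, then (P1) bounds the count by $Cp^{k-2-l}\cdot Dp^{\max(0,\,2l-k+1)}$.

**Lemma 6.** *For all $B,K$ there are $c_0,C>0$ such that the following holds. Fix a pool satisfying (P1), a number $\delta\in[1/D,1]$, an integer $t$, and a $B$-tame set $Y$ of at most $c_0\delta^{k-1}p$ entries. Let $R$ be a $6\delta$-spread random set of pool entries, disjoint from $Y$, that always has these properties:*

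1. *$R\cup Y$ is a balanced table of height $(k-2)t$.*
2. *$R$ contains a fraction between $\delta/2$ and $\delta$ of each bin.*
3. *Every integer is the sum of at most $K(\delta p)^k/N$ of the $k$-subsets of $R$.*

*Then, jointly with $R$, there is a $CN^{1-k}$-spread random $t$-subset $S$ of $[t]\times\{2,3\}\times\mathcal C$ whose blocks, together with $R\cup Y$, form a solvable table. The law of $R$ may be reweighted within its support.*

*Proof.* We have $10\delta p\le t\le C\delta p$. Put $\Delta=\delta D\ge1$ and $h=k(k-2)$.

**Step 1: Segments.** A *segment* of type $\chi\in\{2,3\}$ has $k-2$ entries in each column, so $h$ in total. They are arranged as:

- one *junction*, with an entry in every column except $1$ and $\chi$;
- for each $i\notin\{1,\chi\}$, one *link*, with an entry in every column except $i$.

Given $R$, we partition $R\cup Y$ into $t$ segments in three phases.

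First, place each $y\in Y$ in a link of its own segment. Use type $3$ and the link omitting column $2$ if $y$ is in column $3$. Otherwise use type $2$ and the link omitting column $3$. Complete the link with unused entries of $R$: one large entry of the sign opposite to $y$ (either sign if $y=0$), and $k-3$ small entries. Choose uniformly among the completions whose link sum is *light*. This means that it has at most $C\Delta$ representations as an entry of $Y$ plus $k-2$ pool entries.

There are at least $(\delta p/4)^{k-2}$ completions, and at least half are light. Indeed, entries of $Y$ equal in value to $y$ contribute $O(1)$ representations to each link sum, by (P1). By (P2), the other entries contribute, over all completions, at most

$$|Y|\cdot CDp^{k-3}\le Cc_0\Delta(\delta p)^{k-2}.$$

Markov's inequality proves the assertion for small $c_0$.

Second, place each remaining large entry in a link of its own segment. At most $t/2$ segments have now been started. Give type $2$ to all segments without an entry of $Y$.

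Third, fill the empty slots of each column by a uniform bijection from its remaining entries.

The construction gives, for any $w$ specified segments,

$$\Pr(\text{all of them occur}\mid R)\le(Ct^{1-h})^w.\tag{5}$$

For a segment started by an entry of $Y$ or by a large entry, each of the other $h-1$ entries costs $C/t$. For any other segment, all $h$ entries cost $C/t$, and there are at most $t$ possible locations. Every link sum and segment sum has absolute value at most $0.56N$.

**Step 2: The tour.** Regard minus the sum of each segment as a step. We show that these steps, and a uniform tour through them, are flat with probability $1-o(1)$, for every $R$.

Let $m\ge m_0$. Suppose a random family of our segments contains any $w$ specified ones with probability at most $(Cmt^{-h})^w$. Let $V$ count its $k'$-tuples with a given sum. Any $l\ge2$ disjoint segments contain at least $k$ entries of $R$. By property 3, at most $Ct^{lh}/N$ possible $l$-tuples have a given sum.

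Expand $\mathbb EV^r$ for $r=\lceil\log^2q\rceil$, one tuple at a time. Separating tuples by their number $l$ of new segments bounds each successive factor by

$$C\frac{m^{k'}}N+C(k'r)^{k'}\Big(m+\sum_{2\le l<k'}\frac{m^l}N\Big)\le C'\frac{m^{k'}}N.$$

Here we used that $m^{k'}/N\ge m^2/\log^{O(1)}q$. Thus $V\le2C'm^{k'}/N$, except with probability $2^{-r}$.

By (5), this applies to the family of all segments. Given that this family is flat, both piles have at least $ct$ members. For shuffled piles, the bound then applies to the union of a cyclic interval of length $m$ from each pile, taking the whole pile if it is shorter. Every interval of $m$ steps in a tour lies in such a union. A union bound and (4) prove the claim.

Choose a uniform tour. To a segment of type $\chi$ entered in state $s$, associate a block $e$ of type $\chi$ as follows:

- $e_1=s$;
- $e_i$ is minus the sum of link $i$, for $i\notin\{1,\chi\}$;
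- $e_\chi$ makes the total zero.

Call $e_1$ the *input* and $e_\chi$ the *output*. Given the segment, each of these two values determines the state.

Link $i$ and $e_i$ form a block. The junction, the output and the next input also form a block. The new blocks together with $R\cup Y$ are therefore solvable. States and link sums are at most $0.56N$ in absolute value, and junction sums are at most $0.01N$. So all the new blocks lie in $\mathcal C$.

**Step 3: Few possible successors.** Call an ordered pair of distinct new blocks *compatible* if the output of the first and the input of the second can be completed to sum zero by $k-2$ distinct pool entries. We claim that, for a large constant $\Lambda$, with probability $1-o(1)$,

$$\text{every subfamily }I\text{ contains at most }\Lambda\Delta|I|\text{ compatible pairs.}\tag{6}$$

Condition on the segments and restrict to flat tours. Call segments *separated* if their cyclic distances exceed $k'$. By Lemma 5, $i$ given segments are separated and have given states with probability at most $(C/N)^i$. Four separated blocks thus share an input, or share an output, with probability $O(t^4/N^3)=o(1)$. We may assume that inputs and outputs have bounded multiplicities.

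If (6) fails, there is a nonempty subfamily $I'$ in which every block belongs to at least $\Lambda\Delta$ compatible pairs. Each of its blocks has either $G=\lceil c\Lambda\Delta\rceil$ predecessors with distinct outputs or $G$ successors with distinct inputs.

Choose each block of $I'$ as a *seed* with probability $10/G$, and discard seeds within distance $k'$ of another seed. For large $\Lambda$, each block has probability at least $0.9$ of being separated from all seeds and having two retained seeds among these $G$ neighbors. Some outcome has at most $100|I'|/G$ seeds and at least $|I'|/2$ such blocks.

After thinning, we obtain a separated family of $i_0\ge1$ seeds and $i_1=\lceil\lambda\Delta\rceil i_0$ other blocks, each with two such seed neighbors. The constant $\lambda\ge2$ can be made arbitrarily large by increasing $\Lambda$.

Given the states of the seeds, (P2) leaves at most $Ci_0^2Dp^{k-3}$ states for each other block. Since $Dp^{k-3}/N\le C\Delta^2/t^2$, such a family exists with probability at most

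$$\sum_{i_0}\binom t{i_0}\binom t{i_1}\Big(\frac{Ci_0^2\Delta^2}{t^2}\Big)^{i_1}\le\sum_{1\le i_1\le t}\Big(\frac C{\lambda^2}\sqrt{i_1/t}\Big)^{i_1}=o(1).$$

The inequality uses $\binom t{i_0}\le(2et/i_1)^{i_1/2}$. This proves (6).

**Step 4: Spread.** Fix a list $I$ of $i$ typed blocks. We bound the expected number of ways in which they occur at distinct positions of a flat tour satisfying (6). We may assume that $I$ itself satisfies (6).

Mark the positions of these blocks, and fill every gap of fewer than $k'$ unmarked positions. If all gaps are that short, cut the cycle at one of them. This gives $j$ runs with $w\le k'i$ segments, and $I$ determines their initial states.

Specify the contents of all these segments. The spread of $R$, (5) and Lemma 5 bound the probability of this specification by

$$(6\delta)^{\#\text{entries from }R}\,(Ct^{1-h})^w\,C^wt^{j-w}N^{-j}.$$

Up to a factor $C^i$, we may thus assign weight $1/p$ to each entry from $R$, weight $1/t$ to each entry from $Y$, and weight $t/N$ to each run. We sum these weights, letting the entries from $R$ range over the whole pool. An unconstrained slot contributes $O(1)$. There are $C^i$ ways to decide which marked blocks end a run and which gap length follows each of the others.

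Each link of a marked block has a prescribed sum. Without an entry of $Y$, it contributes at most $CD/p^{k-1}=C/N$. With one, the sum is light, so it contributes at most $C\Delta/(tp^{k-2})\le C/N$. The links of a marked block therefore contribute $CN^{2-k}$.

What follows a marked block $e$ contributes one further factor.

- **The run ends.** The junction is unconstrained, and we charge the weight of the run here. This gives $Ct/N$.
- **A nonempty gap follows.** There are at most $t$ choices for the next marked block. That choice fixes the total of the junction and the gap, which contains at least $k-1$ entries from $R$. By (P1), this gives $Ct/N$.
- **A marked block follows immediately.** Let $d(e)$ be the number of compatible successors of $e$ in $I$. Each allows $O(1)$ junctions. This gives $Cd(e)/p^{k-2}\le(Ct/N)\,d(e)/\Delta$.

By (6) and $x\le e^x$, the product of the factors $d(e)/\Delta$ is at most $e^{\Lambda i}$. The expected number of occurrences is thus at most $(Ct/N^{k-1})^i$.

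Finally, condition on flatness and (6), which costs at most a factor two. Label the blocks by a uniform bijection with $[t]$. Any $i$ prescribed labels cost at most $(e/t)^i$, so the labelled set is $CN^{1-k}$-spread. ∎

## E Proof of Lemma 4

We need two forms of the spread lemma.

**Lemma 7.** *Let $S$ be a $\kappa$-spread random set of size at most $t$. Let $W$ contain each element of the ground set independently with probability $\rho\le1$.*

*(a) If $1\le u\le t$ and $\rho\ge16\kappa\lceil\log_2(t/u)\rceil$, then with probability at least $1-2^{1-u}$ some set in the support of $S$ has at most $u$ elements outside $W$.*

*(b) If $0<\varepsilon<1$ and $\rho\ge48\kappa\log_2(t/\varepsilon)$, then with probability at least $1-\varepsilon$ some set in the support lies in $W$.*

*Proof.* Bell [20, Theorem 3] proves (b) whenever every family $\mathcal G$ containing a subset of each member of the support has $\sum_{G\in\mathcal G}\kappa^{|G|}>1/2$. Spread makes this sum at least one.

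For (a) we use the fragment argument of [19]. Suppose the sets have size at most $l$, and sample $W'$ at rate $16\kappa$. Let $T$ be a smallest set $S'\setminus W'$ among the members $S'\subseteq S\cup W'$. Then $T\subseteq S$, and every member contained in $Z=W'\cup T$ contains $T$. Given $Z$, there are thus at most $2^l$ choices of $T$. Summing over $Z$,

$$\Pr(|T|>l/2)\le2^l\,16^{-l/2}=2^{-l}.$$

Discard these outcomes and replace $S$ by $T$. The resulting subprobability measure remains $\kappa$-spread. Repeat with independent samples until $l\le u$. The expected discarded mass is at most $2^{1-u}$, and any surviving fragment proves (a). ∎

Give fresh blocks independent uniform labels in $[t]\times\{2,3\}$. By Poissonization, $Crt$ of them contain w.h.p. a binomial sample of rate $r\kappa$, where $\kappa$ is the spread in Lemma 6 and $1\le r\le\log^2q$. So, w.h.p.,

$$\begin{aligned}&Ct\log(2t/u)\text{ fresh blocks supply all but }u\ge\sqrt q\text{ blocks of some }S,\\&Ct\log q\text{ fresh blocks supply all blocks of some }S.\end{aligned}\tag{7}$$

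*Proof of Lemma 4.*

**Step 1: Levels.** W.h.p. we can select a pool $P$ from the first $Cp$ fresh blocks. Let $\delta_1$ be a sufficiently small constant. Put $\delta_0=1$ and $\delta_i=2^{1-i}\delta_1$ for $i\ge1$, and let $L$ be the last index with $\delta_L\ge1/D$. Reserve further groups of fresh blocks, of sizes

$$|W_i|=\lceil C\delta_ip\log(1/\delta_{i+1})\rceil\quad(0\le i<L),\qquad|W_L|=\lceil C\delta_Lp\log q\rceil.$$

Here $C$ does not depend on $\delta_1$. Since $D\ge\log q$, the sets $Y,P,W_0,\dots,W_L$ have at most $Cp\log(1/\delta_1)\le p/\delta_1$ entries in total. We take $C_1$ large enough to supply them. All other fresh blocks remain intact.

Choose uniformly random disjoint sets $R_1,\dots,R_L$ of pool entries, where $R_i$ contains a fraction $\lfloor\delta_ip\rfloor/p$ of each bin. Write $R_{>i}=\bigcup_{j>i}R_j$, and define the table

$$T_i=(Y\cup P\cup W_0\cup\dots\cup W_i)\setminus R_{>i}.$$

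Level $i<L$ *succeeds* if $T_i$ has deficiency at most $\delta_{i+1}^{k+1}p$. Level $L$ succeeds if $T_L$ is solvable, which is our goal.

The following hold w.h.p.

- The pool satisfies (P1), and all the entries together are $(B+C)$-tame. This follows from Lemma 2.
- Each $R_i$ has property 3 of Lemma 6 with $\delta=\delta_i$. The relevant count has mean $O(\delta_i^kpD)$, and exchanging one entry changes it by $O(D)$. Bounded differences for sampling without replacement give failure probability $\exp(-c\delta_i^{2k}p)$ for each sum.
- The total of each $R_{>i}$ is at most $q^{2/3}N$ in absolute value. The centers cancel, and Hoeffding's inequality applies to the independent pool blocks.

For $i<L$, let $F_i$ be an auxiliary table of height $\lceil q^{2/3}\rceil$, with distinct values in $[-N,N]$ and the same total as $R_{>i}$. Then $T_i\cup F_i$ is balanced. Let $F_L$ be empty.

**Step 2: Level zero.** Let $R$ consist of the pool blocks that avoid $R_{>0}$. Let $Y^*$ consist of $Y$, $F_0$ and the entries of $P\setminus(R\cup R_{>0})$. Set aside fewer than $k$ blocks of $R$ so that the height of $R\cup Y^*$ is divisible by $k-2$.

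For small $\delta_1$ and large $C_1$, we have $|Y^*|\le c_0p$. Lemma 6 applies with $\delta=1$ and this deterministic $R$, since (P1) implies property 3.

Use (7) with $W_0$ and $u=\delta_1^{k+1}p/(2k)$. From the resulting solution, delete the blocks that use a missing entry or an entry of $F_0$. The deficiency of $T_0$ is at most $k(u+\lceil q^{2/3}\rceil)$. So level zero succeeds w.h.p.

**Step 3: From one level to the next.** Let $\varepsilon_i$ be the failure probability of level $i$. For $i\ge1$, condition on $P$, $R_{>i}$ and $W_0,\dots,W_{i-1}$. By Markov's inequality, except with probability $2\varepsilon_{i-1}+O(q^{-A-1})$, at least half the choices of $R_i$ have property 3 and make level $i-1$ succeed.

For each such choice, let $Y'$ be the entries left uncovered by a maximum matching of $T_{i-1}$. Add fewer than $k$ matched blocks to $Y'$ so that the height of $R_i\cup Y'\cup F_i$ is divisible by $k-2$. The number of possible sets $Y'$ is at most

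$$\exp\big(C\delta_i^{k+1}p\log(1/\delta_i)\big)\le\tfrac12\exp(\delta_i^kp).$$

Fix the most likely one. Let $\mu$ be the law of $R_i$ conditioned on being such a choice and giving this $Y'$. Then

$$\mu(J\subseteq R_i)\le e^{\delta_i^kp}(2\delta_i)^{|J|}\qquad\text{for every }J.$$

Choose $J$ to maximize $\mu(J\subseteq R_i)/(6\delta_i)^{|J|}$. Comparison with the empty set gives $|J|\le\delta_i^kp$. By maximality, after conditioning further on $J\subseteq R_i$, the set $R=R_i\setminus J$ is $6\delta_i$-spread.

The fixed set $Y^*=Y'\cup J\cup F_i$ is tame and has at most $3\delta_i^kp\le c_0\delta_i^{k-1}p$ entries. The table $R\cup Y^*$ is balanced, because it differs from $T_i\cup F_i$ by whole blocks. Thus Lemma 6 applies with $\delta=\delta_i$.

The table $T_i$ does not depend on $R_i$. For every $R_i$ in the conditioned support, $T_i\cup F_i$ is the disjoint union of $R\cup Y^*$, $W_i$ and the solvable table $T_{i-1}\setminus Y'$. We may therefore use *any* set $S$ in the support given by Lemma 6. Its law was constructed without looking at $W_i$.

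For $i<L$, apply (7) with $u=\delta_{i+1}^{k+1}p/(2k)$, and delete blocks as in Step 2. For $i=L$, apply the second line of (7). In that case no block is missing and there are no auxiliary entries, so $T_L$ is solvable.

We have proved $\varepsilon_i\le2\varepsilon_{i-1}+O(q^{-A-1})$. Since $2^L=O(\log^2q)$, it follows that $\varepsilon_L\le q^{-A}$ for large $q$. ∎
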